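# Deep Neural Networks with Random Gaussian Weights Classify Exactly as Well as Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**—Deep ReLU networks with random Gaussian weights were proposed in [1] as a universal classification strategy, on the basis of a distance formula whose sign was later corrected in [2]. We determine what such networks can classify. Let the input dimension be $d$, let the depth be any fixed $L\ge2$, and let the width lie between $d^{k+\varepsilon}$ and $d^{k+1-\varepsilon}$. We prove that the smallest misclassification probability over all linear readouts of the network equals, up to $o(1)$, the smallest misclassification probability over all polynomials of degree $k$. The labels are arbitrary, the inputs may have any bounded density on the sphere, and no norm or margin condition is placed on the readout. Hence the width decides the classification ability, and layers beyond the second add nothing to it. In particular, there are two angularly separated classes that $O(\log d)$ chosen neurons classify perfectly and on which these random networks do no better than guessing.

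**Index Terms**—Random neural networks, classification error, polynomial threshold functions, small ball probabilities.

## I. Introduction

Giryes, Sapiro and Bronstein [1] argued that a random ReLU layer contracts pairs with a small angle more strongly than pairs with a large angle, and concluded that random networks are universal classifiers. Gulcu and Güngör [2] showed that the angular term has the opposite sign, and inferred that random weights cannot account for the success of deep networks. The distortion of one layer is now well understood [3].

Distances alone do not settle the matter in either direction. A classifier applies a trained linear readout to the output of the network, and the readout can magnify directions that contribute almost nothing to distances. The question behind [1] and [2] is which pairs of classes *some* readout can tell apart.

Later work gives partial answers. Random networks of sufficient width make separated classes linearly separable [4]–[6], with widths that can be exponential in the dimension or in other parameters of the classes. The result closest to ours is due to Ghorbani, Mei, Misiakiewicz and Montanari [7]. For one layer and the squared loss, they show that between $d^{k+\varepsilon}$ and $d^{k+1-\varepsilon}$ random neurons with a suitable activation approximate a target as well as polynomials of degree $k$. Other lower bounds for random features concern the squared loss or readouts of bounded norm [8]–[10]. The classification error of the max-margin readout is analyzed in [11] for proportional dimensions.

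These bounds do not control the best classification error, since a function can have the right sign everywhere while being far from the labels in $L^2$. For arbitrary feature maps, strong lower bounds on this error run into an open problem of circuit complexity [10]. A proof therefore has to use the structure of the network.

In this work we determine the best classification error of a deep random network, for arbitrary labels. Section II states the result. Section III shows that the network does as well as polynomials. Section IV shows that every readout is a polynomial plus a term that barely varies along directions fixed before the weights are drawn. Section V shows that no readout can produce enough cancellation for this small variation to matter. Section VI constructs the relevant directions from the labels and finishes the proof. We discuss the consequences in Section VII.

## II. Problem Definition and the Classification Result

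Let $\mu$ be the uniform probability measure on the unit sphere $S^{d-1}$, and let $\rho(z)=\max(z,0)$. The network is
$$h_0(x)=x,\qquad h_l(x)=\sqrt{2/m}\,\rho\big(W_lh_{l-1}(x)\big),\quad 1\le l\le L,$$
where $W_1\in\mathbb R^{m\times d}$ and $W_2,\dots,W_L\in\mathbb R^{m\times m}$ have independent $N(0,1)$ entries. A *readout* is a function $f=c+\langle v,h_L\rangle$. The pair $(v,c)$ may depend on both the weights and the data distribution.

The corrected formula of [2] is equivalent to the arc-cosine identity [12]: for a standard Gaussian vector $w$,
$$2\,\mathbb E\,\rho(\langle w,x\rangle)\rho(\langle w,x'\rangle)=\|x\|\|x'\|\,\kappa\big(\cos\angle(x,x')\big),\qquad \kappa(t)=t+\frac{\sqrt{1-t^2}-t\arccos t}{\pi}.\tag{1}$$
The Taylor coefficients of $\kappa$ are nonnegative and sum to one. They are positive at order one and at all even orders. Hence the $l$-fold iterate $\kappa_l$ has all its coefficients positive when $l\ge2$.

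For a labelled point $(X,Y)\in S^{d-1}\times\{\pm1\}$, put $\operatorname{err}(f)=\mathbb P(\operatorname{sgn}f(X)\ne Y)$, with $\operatorname{sgn}0=-1$. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ on the sphere.

**Theorem 1.** *Fix integers $k\ge1$ and $L\ge2$, and numbers $\varepsilon,C_0>0$. Suppose that $d^{k+\varepsilon}\le m\le d^{k+1-\varepsilon}$. Then, as $d\to\infty$,*
$$\mathbb E_W\Big|\inf_{v,c}\operatorname{err}\big(c+\langle v,h_L\rangle\big)-\inf_{p\in\mathcal P_k}\operatorname{err}(p)\Big|\longrightarrow0,$$
*uniformly over all laws of $(X,Y)$ under which $X$ has density at most $C_0$ with respect to $\mu$.*

**Corollary 2.** *There are two classes, at an angle of order at least $1/(\sqrt d\log d)$ from each other, that one layer of $O(\log d)$ chosen ReLU neurons classifies without error, while for every depth and width in Theorem 1 the best readout has error $1/2-o(1)$ in probability.*

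*Proof:* Let $N=4\lceil\log d\rceil$. Cut the $(x_1,x_2)$-plane into $2N$ equal sectors, discard every second one, and label the others alternately. Let $X$ be uniform among the points of the sphere that lie over a retained sector and satisfy $x_1^2+x_2^2\ge1/d$. Its density is at most $4$ for large $d$, and the classes have the stated separation.

Take the positively homogeneous function of $(x_1,x_2)$ that equals the label at the unit vector bisecting each retained sector and is linear between these rays. It classifies without error. It is even, so it is a combination of $N/2$ absolute values of linear forms, that is, of $N$ neurons.

On a circle obtained by rotating $(x_1,x_2)$, a polynomial in $\mathcal P_k$ vanishes identically or has at most $2k$ zeros. Group the sectors into $N/2$ consecutive quadruples. On a quadruple where the sign is constant, half of the mass is misclassified. Thus $\operatorname{err}(p)\ge1/2-2k/N$, and Theorem 1 applies. ∎

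Throughout, $d$ is large. Constants may depend on $k,L,\varepsilon$ and on accuracy parameters already fixed, but not on $d$, $m$ or the readout. A quantity is *negligible* if it is $O(d^{-D})$ for every $D$. We write $F=O_*(a)$ if $\|F\|_r\le C_ra$ for every finite $r$. When a proof produces exceptional probabilities or measures that are absolute multiples of $\eta$, we rescale $\eta$ without comment.

We use three standard facts repeatedly.

**(F1)** A polynomial $p$ of bounded degree, on the sphere or in Gaussian variables, satisfies $\|p\|_r\le C_r\|p\|_2$ in every dimension. This also holds for Hilbert-valued polynomials [13], [14].

**(F2)** For $p\in\mathcal P_k$, we have $\mu(|p|<\delta\|p\|_2)\le C\delta^{1/(2k)}$.

To see this, take independent $x,x'\sim\mu$. The point $x$ is uniform on the great circle through them, so the Remez inequality for trigonometric polynomials gives $\mathbb P(|p(x)|<2\delta|p(x')|)\le C\delta^{1/(2k)}$. By (F1) and the Paley–Zygmund inequality, $|p(x')|\ge\|p\|_2/2$ with probability bounded below.

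**(F3)** Let $A_i$ be independent positive semidefinite operators with $\|A_i\|\le a$ and $\|\sum\mathbb EA_i\|\le b$. For $t\ge a+b$,
$$\mathbb P\Big(\Big\|\sum A_i\Big\|\ge t\Big)\le2\Big(1+\frac{\operatorname{tr}\sum\mathbb EA_i}{b}\Big)\Big(\frac{eb}{t}\Big)^{t/a}.$$
This is [15, Theorem 7.2.1], which is dimension free and so extends to Hilbert spaces. Suppose that the trace is $d^{O(1)}$, that $a,b=O(1)$, and that one of $a,b$ is at most $d^{-c}$. Then $\|\sum A_i\|=O(1)$ with probability $1-o(1)$, with no logarithmic factor.

## III. Kernel Estimates and the Achievability of Polynomials

Put $\beta=d^{-1/2+\varepsilon/(4k+4)}$. Since $\varepsilon\le1/2$,
$$\beta\le d^{-7/16},\qquad \beta^{k+1}\le m^{-1/2}d^{-\varepsilon/4}.\tag{2}$$
Let $\nu$ be a probability measure on pairs $(x,u)$ with $x\sim\mu$, $u\perp x$ and $\|u\|\le\beta$. It must not depend on the weights. All estimates below are uniform in $\nu$.

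For a function $K(x,x')$ and independent pairs $(x,u),(x',u')\sim\nu$, let
$$[K]=|K|+|\partial_uK|+|\partial_{u'}K|+|\partial_u\partial_{u'}K|.$$
The product rule gives $[KK']\le[K][K']$. With $t=\langle x,x'\rangle$, we have $[t]=O_*(\beta)$.

Let $K_l(x,x')=\langle h_l(x),h_l(x')\rangle$, and let $P_l$ be the Taylor polynomial of $\kappa_l$ of degree $k$. The next lemma is the usual kernel concentration [16], with derivatives included.

**Lemma 3.** *The functions $E_l=K_l-P_l(t)$ and $N_l=\|h_l\|^2-1$ satisfy $[E_l],[N_l]=O_*(m^{-1/2})$, with moments taken over the weights and $\nu\otimes\nu$.*

*Proof:* Both functions vanish for $l=0$. The norms of $h_l$ and $\partial_uh_l$ are $O_*(1)$, because $\|W_l\|=O_*(\sqrt m)$. Given the first $l$ layers, $K_{l+1}$, $N_{l+1}$ and their derivatives are averages of $m$ independent terms. They therefore differ from their conditional means by $O_*(m^{-1/2})$. These means commute with the derivatives, by dominated convergence.

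The conditional mean of $N_{l+1}$ is $N_l$. By (1), the conditional mean of $K_{l+1}$ is a function of $(K_l,N_l(x),N_l(x'))$, which is smooth near $(\kappa_l(0),0,0)$ because $0\le\kappa_l(0)<1$. The arguments lie in this neighborhood outside an event of negligible probability. By the chain rule and induction, the mean differs from $\kappa(P_l(t))$ by $O_*(m^{-1/2})$ in $[\,\cdot\,]$. Finally, $\kappa(P_l(t))-P_{l+1}(t)$ is $t^{k+1}$ times a smooth function near zero, and (2) applies. ∎

### A. One half of Theorem 1

Let $H_j$ be the space of spherical harmonics of degree $j$, and let $d_j\asymp d^j$ be its dimension. Let $G_j(t)$ be the Gegenbauer polynomial with $G_j(1)=1$, so that $d_jG_j$ is the kernel of the projection onto $H_j$. The monomial $t^j$ is a convex combination of $G_0,\dots,G_j$, in which the weight of $G_j$ tends to one. Since $L\ge2$, the kernel $P_L(t)$ therefore acts on $H_j$ by an eigenvalue $\lambda_j\ge c/d_j$, for each $j\le k$.

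Fix a nonzero $p=\sum_{j\le k}p_j$ with $p_j\in H_j$, and put $g=\sum p_j/\lambda_j$. The function
$$f=\int K_L(\cdot,x')g(x')\,d\mu(x')=p+E_Lg$$
is a readout. The operator $\mathbb E\,E_L^*E_L$ commutes with rotations and has trace $O(1/m)$. Its eigenvalue on $H_j$ is thus $O(1/(md_j))$, and
$$\mathbb E\|f-p\|_2^2\le C\sum_{j\le k}\frac{d_j}{m}\|p_j\|_2^2\le Cd^{-\varepsilon}\|p\|_2^2.$$
By (F2), $\mathbb E\,\mu(\operatorname{sgn}f\ne\operatorname{sgn}p)\to0$ uniformly in $p$. Taking $p$ nearly optimal shows that the network does at least as well as $\mathcal P_k$. The rest of the paper proves the converse.

### B. The neurons of one layer

Fix $\eta>0$. By Markov's inequality, with probability at least $1-\eta$ all the moment bounds of Lemma 3 hold over $\nu\otimes\nu$ alone. With probability $1-o(1)$ we also have $\|W_l\|\le3\sqrt m$, so that each $h_l$ is $C$-Lipschitz. We impose these events on each layer once it has been revealed.

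Fix $l<L$. Write $h=h_l$ and $q=\kappa_l(0)$, let $w_i$ be the rows of $W_{l+1}$, and put
$$z_i=\langle w_i,h\rangle,\qquad \varphi_i=\rho(z_i).$$
The contraction of angles found in [2] gives the vectors $h(x)$ a common direction, which acts as a bias. Let $e$ be the unit vector along $\int h\,d\mu$, with $e=0$ if $l=0$. Put $b_i=\langle w_i,e\rangle$, $\alpha=\langle h,e\rangle$ and $\tilde h=h-\alpha e$. Then $z_i=b_i\alpha+\langle w_i,\tilde h\rangle$.

Let $\tilde K(x,x')=\langle\tilde h(x),\tilde h(x')\rangle$ and $\bar q=\int P_l(t)\,d\mu(x')=q+O(d^{-1/2})$. Lemma 3 gives
$$[\alpha-\sqrt{\bar q}\,]=O_*(m^{-1/2}),\qquad[\tilde K-P_l(t)+\bar q]=O_*(m^{-1/2}),\qquad[\tilde K]=O_*(\beta).\tag{3}$$

We condition on the first $l$ layers and on the $b_i$, which satisfy $\max|b_i|\le2\sqrt{\log m}$ with probability $1-o(1)$. The components of the $w_i$ orthogonal to $e$ remain independent standard Gaussians. Let $Z_i\sim N(\sqrt q\,b_i,1-q)$, and define
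$$\pi_i=\mathbb P(Z_i>0),\qquad s_i=\frac1{1+\max(-b_i,0)},\qquad \omega_i=s_i\sqrt{\pi_i},\qquad\psi_i=\varphi_i-\pi_iz_i.$$
Here $\pi_i$ is the activation probability, and $s_i$ is the scale on which the neuron fluctuates when active. Gaussian tail estimates give $d^{-C}\le\omega_i\le1$, $\pi_i\le C\omega_i$, and
$$\mathbb P(Z_i>s_i)\ge c\pi_i,\qquad \mathbb P(|Z_i|\le\tau s_i)\le C\tau\pi_i\quad(0<\tau\le1).\tag{4}$$

The joint law of $z_i(x)$ and $z_i(x')$ is determined by
$$\xi=\big(K_l(x,x'),\|h(x)\|^2,\|h(x')\|^2,\alpha(x),\alpha(x')\big).$$
Outside a set of negligible measure, $\xi$ is within $O(d^{-1/4})$ of $\xi_0=(q,1,1,\sqrt q,\sqrt q)$. We call such points and pairs *regular*. For a regular pair, the joint density is $1+o(1)$ times that of two independent copies of $Z_i$ on $[-\log d,\log d]^2$, and the tails beyond this square are negligible.

Write $\mathcal JF=(F,\partial_uF)$, an element of $\mathcal G=L^2(\nu)^2$.

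**Lemma 4.** *Fix $D$, and fix functions $0\le F_i(z)\le1+z^2$, which may depend on $d$ and $b_i$. Statements (a) and (b) hold with conditional probability $1-o(1)$, and (c) always holds.*

*(a) Uniformly in $i\ne j$,*
$$\int F_i(z_i)F_j(z_j)\,d\mu=(1+o(1))\,\mathbb EF_i(Z_i)\,\mathbb EF_j(Z_j)+O(d^{-D}),$$
*and likewise with only one factor.*

*(b) $\max_i|\partial_uz_i|\le d^{-1/4}$ outside a set of $\nu$-measure $d^{-D}$.*

*(c) Let $F$ be $\varphi_i$ or $\psi_i$, and let $F^{>D}$ be its part of Hermite order greater than $D$ in $w_i$. The covariance operator of $\mathcal JF^{>D}$ has norm $O(d^{-D/4})$.*

*Proof:* (a) By Markov's inequality we may restrict the integral to regular $x$. Let $a=\mathbb EF_i(Z_i)\,\mathbb EF_j(Z_j)$, and expand the integrand in Hermite polynomials. By the density comparison above, up to negligible errors, the constant term is $(1+o(1))a$ and each coefficient of bounded order is $O(a\log^Cd)$.

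The correlation of $z_i(x)$ and $z_i(x')$ is $O_*(\beta)$ by (3). A component of the integral of bounded positive order therefore has standard deviation $O(a\beta^{1/2}\log^Cd)$, up to a negligible error. By (F1), it is $o(a)+O(d^{-D})$ except with negligible probability. The components of order above $D'$ have total variance $O(\beta^{D'}\log^Cd)$. For large $D'$, Chebyshev's inequality and a union bound over the pairs finish the proof.

(b) The variable $\partial_uz_i$ is Gaussian, with mean $O(\beta\sqrt{\log d})$ and standard deviation $O(\beta)$. Apply Fubini's theorem and Markov's inequality.

(c) The kernel $\mathbb EF(x)F(x')$ is a smooth function of $\xi$ near $\xi_0$, with derivatives $O(\log^Cd)$. By Mehler's formula, the kernel of $F^{>D}$ is its Taylor remainder in the covariance $\tilde K$, with the marginals held fixed. So it is $\tilde K^{D+1}$ times a smooth function, and its $[\,\cdot\,]$ is $O_*(\beta^{D+1}\log^Cd)$. Irregular pairs contribute negligibly, by the Cauchy–Schwarz inequality. This bounds the Hilbert–Schmidt norm of the operator. ∎

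Part (a), (4) and Chebyshev's inequality have the following consequence. Simultaneously for all $\theta_i\in[0,1]$, with $\Theta=\sum\theta_i\pi_i$,
$$\mu\Big(\sum_i\theta_i\mathbf 1\{z_i>s_i\}<c\,\Theta\Big)\le C/\Theta+o(1).\tag{5}$$

## IV. Readouts as Perturbed Polynomials

**Proposition 5.** *For every $\eta>0$ there is a constant $C$ such that the following holds with probability at least $1-\eta$ for the neurons $\varphi_i$ of the last layer. For every $v\in\mathbb R^m$ there is $p\in\mathcal P_k$ such that $R=\sum v_i\varphi_i-p$ satisfies*
$$\int\big(R^2+(\partial_uR)^2\big)\,d\nu\le C\sum_i\omega_i^2v_i^2.$$

The proof linearizes the kernel layer by layer, as is done for proportional widths in [17].

*Proof:* For a symmetric kernel $K$ and $g=(g_0,g_1)\in\mathcal G$, let $K(g)$ be the result of applying the functional $F\mapsto\langle g,\mathcal JF\rangle$ in both variables. Put
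$$Q_0(g)=\sum_{j\le k}G_j(g),\qquad Q(g)=Q_0(g)+\|g\|^2/m.$$
Call $K$ *tame* if $|K(g)|\le CQ(g)$ for all $g$. The kernel $K_0=G_1$ is tame. We show that if $K_l$ is tame, then with conditional probability $1-o(1)$,
$$\sum_i\omega_i^{-2}\langle g,\mathcal J\varphi_i\rangle^2\le CmQ(g)\quad\text{for all }g.\tag{6}$$
Since $\omega_i\le1$, this makes $K_{l+1}$ tame, so (6) holds at the last layer by induction. On $\mathcal G_0=(\mathcal J\mathcal P_k)^\perp$ we have $mQ(g)=\|g\|^2$. The proposition then follows from the Cauchy–Schwarz inequality and duality.

*Step 1: tame kernels.* A kernel with $[K]=O_*(1/m)$ is tame. If $[N]=O_*(m^{-1/2})$, then $N(x)+N(x')$ is tame, because its value at $g$ is $2\langle g,\mathcal JN\rangle\langle g,\mathcal J1\rangle$.

If $K$ is tame, so is $tK$. Indeed, for $a=1,\dots,d$ let $g^{(a)}=(g_0x_a+g_1u_a,\ g_1x_a)$. Then $(tK)(g)=\sum_aK(g^{(a)})$ and $\sum_a\|g^{(a)}\|^2\le2\|g\|^2$. Moreover, $tG_j$ is a convex combination of $G_{j-1}$ and $G_{j+1}$, and
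$$G_{k+1}(g)\le\frac{1+\beta^2(k+1)(k+d-1)}{d_{k+1}}\|g\|^2\le\frac{C\|g\|^2}{m}.$$
Hence $\sum_aQ(g^{(a)})\le CQ(g)$.

*Step 2: one neuron.* We have $\varphi_i=\pi_iz_i+\psi_i$. The linear parts contribute at most $C\|W_{l+1}\|^2K_l(g)\le CmQ(g)$ to (6). It remains to treat $X_i=\mathcal J\psi_i/\omega_i$.

Let $\Gamma_i=\omega_i^{-2}\,\mathbb E\psi_i(x)\psi_i(x')$, regarded as a function of $\xi$. Note that $\psi_i=(1-\pi_i)\rho(z_i)+\pi_i\rho(-z_i)$. Differentiating the Gaussian density shows that, at regular $\xi$, each derivative of $\Gamma_i$ of bounded order is at most
$$C\omega_i^{-2}\min(\pi_i,1-\pi_i)^2(1+|b_i|)^C+o(1)=O(1).$$
By Gaussian integration by parts, the derivative in the first coordinate at $\xi_0$ equals $\omega_i^{-2}(\mathbb P(Z_i>0)-\pi_i)^2=0$.

Expand $\Gamma_i$ to first order about $(P_l(t),1,1,\sqrt{\bar q},\sqrt{\bar q})$, and replace the coefficients by Taylor polynomials in $t$ of large fixed degree. This gives
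$$\Gamma_i=p_0(t)+p_1(t)E_l+p_2(t)\big(N_l(x)+N_l(x')\big)+p_3(t)\big(\alpha(x)+\alpha(x')-2\sqrt{\bar q}\big)+\Gamma_i',\tag{7}$$
where $[\Gamma_i']=O_*(1/m)$, the $p_j$ have bounded coefficients, and $p_1(0)=O(d^{-1/2})$. Since $E_l=K_l-P_l(t)$, Step 1 shows that the $\Gamma_i$ are uniformly tame.

Let $T_i$ be the compression of $\mathbb EX_i\otimes X_i$ to $\mathcal G_0$. The compression removes the terms of $p_0$ of degree at most $k$ and the constant terms of $p_2$ and $p_3$. By (2), what remains of (7) gives
$$\|T_i\|_{\rm HS}\le Cm^{-1/2}d^{-\varepsilon/4}.\tag{8}$$
Also $\max_i\|X_i\|\le C$ with probability $1-o(1)$. This follows from Lemma 4(a) and (b), since $\mathbb E(\rho(Z_i)-\pi_iZ_i)^2\le C\omega_i^2$ and $\partial_u\psi_i=(\mathbf 1\{z_i>0\}-\pi_i)\partial_uz_i$.

*Step 3: summing over the neurons.* Let $T=\sum T_i$, so that $\|T\|\le C$ by tameness. Split $\mathcal G$ orthogonally into $\mathcal J\mathcal P_k$, the span $\mathcal G_1$ of the eigenvectors of $T$ with eigenvalue above $d^{-\varepsilon/4}$, and the rest $\mathcal G_2$ of $\mathcal G_0$. As $Q_0$ depends only on the first component, it suffices to bound $\sum\langle g,X_i\rangle^2$ by $CmQ(g)$ on each piece. On each we apply (F3), replacing by zero any summand that violates the stated norm bound.

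For $g=\mathcal Jp$ with $p\in\mathcal P_k$,
$$\|g\|^2=\langle g,\mathcal Jp\rangle\le C\big(d^kQ_0(g)\big)^{1/2}\|p\|_2.$$
Since $\|p\|_2\le\|g\|$, we get $\|g\|^2\le Cd^{-\varepsilon}mQ_0(g)$. In the inner product $mQ_0$, (F3) thus applies with $a=Cd^{-\varepsilon}$ and $b=C$.

Let $\Pi_1$ project onto $\mathcal G_1$. By (8), its rank is $O(m)$, and
$$\mathbb E\|\Pi_1X_i\|^2\le d^{\varepsilon/4}\operatorname{tr}(TT_i)\le Cd^{-\varepsilon/4}.$$
Apply (F1) to the Hermite orders up to a large $D$, and Lemma 4(c) with Markov's inequality to the higher orders. This gives $\max_i\|\Pi_1X_i\|^2\le d^{-\varepsilon/5}$ with probability $1-o(1)$. So (F3) applies with $a=d^{-\varepsilon/5}$ and $b=C$.

On $\mathcal G_2$, (F3) applies with $a=C$ and $b=d^{-\varepsilon/4}$. This proves (6). ∎

## V. A Small Ball Bound for All Readouts

From now on $l=L-1\ge1$. We write readouts as $f=c+\sum v_i\varphi_i$ and define the local scale
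$$\sigma_v(x)^2=\sum_iv_i^2\min(\varphi_i(x),1)^2.$$
We show that $|f|$ is rarely much smaller than $\sigma_v$. Sparse and spread coefficient vectors are treated separately, as in the invertibility theory of random matrices [18].

**Lemma 6.** *For every $\eta>0$ there are $\gamma,\delta>0$ such that, with probability at least $1-\eta$,*
$$\mu\Big(\Big|p+\sum v_i\varphi_i\Big|<\delta\sigma_v\Big)\le\eta$$
*for all $p\in\mathcal P_k$ and all $v$ with at most $\gamma m$ nonzero entries.*

*Proof:* By Markov's inequality, it suffices to make the expected supremum arbitrarily small. In this proof we do not condition on the $b_i$. Fix a small $\theta$, and draw $n=\lfloor\theta^2m\rfloor$ independent points $x_j\sim\mu$.

Regard the events in question as sets of pairs $(x,z)\in S^{d-1}\times\mathbb R^m$. For a fixed support of $v$, membership is a quadratic inequality in $r=\lfloor\gamma m\rfloor+\dim\mathcal P_k\le2\gamma m$ parameters. By Warren's bound, $n\ge r$ quadratics in $r$ variables have at most $(Cn/r)^r$ sign patterns [19]. The whole class therefore cuts out at most $\exp(C\gamma m\log(1/\gamma))$ subsets of any $n$ points.

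By symmetrization, for at most $n$ independent points, not necessarily identically distributed, the counts deviate from their means by at most $\theta n$, uniformly over the class and in expectation. This requires only that $\gamma$ be small in terms of $\theta$. In particular, we may replace $\mu$ by the empirical measure of the $x_j$.

By Lemma 3, the Gram matrix of the vectors $h(x_j)$ is
$$\mathbf K=\big(P_l(\langle x_j,x_{j'}\rangle)\big)_{j,j'}+\tau_0I+\mathbf E,\qquad \tau_0=1-P_l(1),\qquad\mathbb E\|\mathbf E\|_F^2\le C\theta^2n.$$
The first matrix is positive semidefinite, and $\tau_0>0$ because $l\ge1$. Hence, with probability $1-O(\theta)$, we have $\mathbf K\succeq(\tau_0/2)\Pi$ for a projection $\Pi$ of rank $n'\ge(1-\theta)n$.

By the restricted invertibility theorem [20], such a projection has a principal submatrix of size $\lfloor(1-\theta)^2n'\rfloor$ whose eigenvalues are at least $\theta^2n'/n$. So, after discarding $O(\theta n)$ points, we have $\mathbf K\succeq\tau^2I$ with $\tau=\tau(\theta)>0$. Given the points and the hidden layers, we can then realize
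$$z_i(x_j)=\zeta_{ij}+\tau g_{ij},$$
where the $g_{ij}$ are independent standard Gaussians, independent of $\zeta$.

Condition on $\zeta$. The sample points are independent again, so by the same uniform deviation bound it suffices to estimate the probability of one event at one point $x_j$. Condition also on the set of neurons active at $x_j$. Their values are independent truncated Gaussians. With $a_i=1/(1+\max(-\zeta_{ij},0))$, the value $\varphi_i$ has density at most $C_\tau/a_i$, and $\mathbb E\min(\varphi_i,1)^2\le C_\tau a_i^2$.

Put $\tilde\sigma^2=\sum_{\rm active}a_i^2v_i^2$. If $\tilde\sigma=0$, the event is empty. Otherwise we use [21, Theorem 1.2]: a linear combination, with unit coefficient vector, of independent variables with densities at most $K$ has density at most $\sqrt2K$. Our probability is therefore at most
$$\mathbb P\big(\sigma_v>\delta^{-1/3}\tilde\sigma\big)+\mathbb P\Big(\Big|p+\sum v_i\varphi_i\Big|<\delta^{2/3}\tilde\sigma\Big)\le C_\tau\delta^{2/3}.$$
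Choose $\theta$ first, and then $\gamma$ and $\delta$. ∎

This argument cannot reach general $v$, because the Gram matrix has rank at most $m$. For spread coefficients we use concentration in the weights.

**Lemma 7.** *Fix $B,T,\gamma>0$, and let $I=\{i:|b_i|\le B\}$. There is a constant $C$ such that, for each fixed $\delta>0$, the following holds with conditional probability $1-o(1)$. If $\|v\|_\infty\le m^3$, and $1\le|v_i|\le T$ on a set $J\subset I$ of size at least $\gamma m$, then $\mu(|f|\le\delta\sqrt m)\le C\delta$ for every $c$.*

*Proof:* *Step 1: a subspace of dimension $3m$.* Let $A_i$ be the positive operator on $L^2(\mu)$ with kernel $\mathbf 1\{z_i(x)>0,z_i(x')>0\}\tilde K(x,x')$. It has trace $O(1)$, and $\|A_i\|\le\|\tilde K\|_{\rm HS}\le C\beta$.

For $i\in I$, the probability that both preactivations are positive is $p_i(t)+O_*(m^{-1/2})$, where $p_i$ is a polynomial with bounded coefficients. By (2) and (3), the kernel of $\mathbb EA_i$ is
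$$p_i(0)\tilde K+(\text{a polynomial of degree at most }k\text{ in }t)+O_*(m^{-1/2}d^{-\varepsilon/4}).$$
After summing over $I$, the last term has Hilbert–Schmidt norm $O(m^{1/2}d^{-\varepsilon/4})$. Let $V$ be spanned by its $m$ eigenvectors of largest absolute eigenvalue, the coordinates of $\tilde h$, and $\mathcal P_k$. Let $\Pi$ project onto $V$, and put $\Pi^\perp=1-\Pi$. Then $\dim V\le3m$ and $\|\Pi^\perp\sum_I\mathbb EA_i\,\Pi^\perp\|\le Cd^{-\varepsilon/4}$. By (F3),
$$\mathbb E\,\mathcal A(W)\le Cd^{-\varepsilon/4},\qquad\text{where }\mathcal A(W)=\Big\|\Pi^\perp\sum_{i\in I}A_i\,\Pi^\perp\Big\|.\tag{9}$$
Here $W$ denotes the part of $W_L$ orthogonal to $e$. The space $V$ does not depend on $W$.

*Step 2: uniform concentration.* Since $\varphi_i\le C\sqrt m$, the claim is trivial when $|c|>m^6$. Otherwise
$$f=\theta+\sum_{i\notin J}v_i\varphi_i+\sum_{i\in J}v_i\Pi^\perp\varphi_i\tag{10}$$
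for some $\theta\in V$ with $\|\theta\|_2\le2m^6$. We now treat $\theta$ as a free parameter.

Let $\chi$ be a smooth function with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$, and put $\Psi=\int\chi(f/(\delta\sqrt m))\,d\mu$. Rounding $v$ and $\theta$ to nets of mesh $m^{-2}$ changes $\Psi$ by $o(1)$. This leaves $\exp(Cm\log m)$ triples $(J,v,\theta)$. For $i\in J$,
$$\nabla_{w_i}\Psi=\frac{v_i}{\delta\sqrt m}\int\Big(\Pi^\perp\chi'\Big(\frac f{\delta\sqrt m}\Big)\Big)\mathbf 1\{z_i>0\}\,\tilde h\,d\mu,$$
and so $\|\nabla_J\Psi\|^2\le C\mathcal A(W)/(\delta^2m)$.

We use the Maurey–Pisier interpolation [22]. Let $W'$ be an independent copy of $W$, and put $W^s=W\cos s+W'\sin s$. By Jensen's inequality,
$$\mathbb E\max_{J,v,\theta}\big|\Psi-\mathbb E[\Psi\mid W_{J^c}]\big|\le\int_0^{\pi/2}\mathbb E\max_{J,v,\theta}\big|\langle\nabla_J\Psi(W_{J^c},W^s_J),\dot W^s_J\rangle\big|\,ds.$$
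For each triple, $\dot W_J^s$ is independent of $(W_{J^c},W_J^s)$. The inner product is therefore the norm of the gradient times a standard normal variable. All the squared gradient norms are at most $C\mathcal A(W^s)/(\delta^2m)$. The largest square among the normal variables has mean $O(m\log m)$, whatever their joint law. By the Cauchy–Schwarz inequality and (9), the right side is $O(\delta^{-1}d^{-\varepsilon/8}\sqrt{\log m})=o(1)$.

*Step 3: the conditional mean.* For fixed $x$, the last sum in (10) has independent terms. We check that they are nondegenerate. By Lemma 4(c), $\sum_i\mathbb E\|\Pi\varphi_i^{>D}\|_2^2=o(1)$ for a large fixed $D$. Thus, for $x$ outside a set of measure $o(1)$, every $(\Pi\varphi_i)(x)$ is within $o(1)$ in $L^2$ of a polynomial of degree $D$ in $w_i$.

Take such an $x$ that is also regular, and condition on the component of $w_i$ orthogonal to $\tilde h(x)$. The polynomial becomes a polynomial in $z_i(x)$, and $z_i(x)$ has density bounded below on $[-1,1]$. Every polynomial of degree $D$ differs from $\rho$ by at least $c_D>0$ on a subset of $[-1,1]$ of length $c_D$. Indeed, if it is small on most of $[-1,0]$, the Remez inequality makes it small on $[0,1]$ too. Consequently
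$$\sup_a\mathbb P\big(|v_i(\Pi^\perp\varphi_i)(x)-a|\le c'\big)\le1-c'\qquad(i\in J)$$
for a constant $c'>0$.

By the Kolmogorov–Rogozin inequality [23], a sum of $n$ such independent variables lies in a given interval of length $r\ge1$ with probability at most $Cr/\sqrt n$. Hence $\mathbb E[\Psi\mid W_{J^c}]\le C\delta+o(1)$. ∎

**Proposition 8.** *For every $\eta>0$ there is $\delta>0$ such that, with probability at least $1-\eta$, every readout satisfies $\mu(|f|<\delta\sigma_v)\le\eta$.*

*Proof:* Take $\gamma$ and $\delta_1$ from Lemma 6. Choose $B$ so that at most $\gamma m/2$ indices lie outside $I=\{i:|b_i|\le B\}$, with probability $1-o(1)$. Let $S_0$ index the $\lfloor\gamma m/2\rfloor$ largest $|v_i|$ with $i\in I$, and let $S=S_0\cup I^c$. If $v$ vanishes somewhere on $S_0$, it is supported on $S$, and Lemma 6 applies. Otherwise normalize so that $\min_{S_0}|v_i|=1$.

Let $\sigma_S$ be the local scale of the restriction of $v$ to $S$. Then $\sigma_v\le\sigma_S+\sqrt m$. Proposition 5 gives
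$$f=p+\sum_{i\in S}v_i\varphi_i+R,\qquad p\in\mathcal P_k,\quad\|R\|_2\le C\sqrt m.$$
Let $\Omega=\{\sigma_S\ge T_1\sqrt m\}$, for a large constant $T_1$. By Lemma 6 and Chebyshev's inequality, $|f|\ge\delta_1\sigma_S/2\ge\delta_1\sigma_v/4$ on $\Omega$, outside a set of measure $2\eta$.

If half of the indices in $S_0$ have $|v_i|>T$, and $T$ is large in terms of $T_1,B,\gamma$, then (5) gives $\mu(\Omega^c)=o(1)$. This finishes the proof in that case.

Otherwise half of them have $1\le|v_i|\le T$. The set where some $|z_i|<m^{-2}$ has expected measure $o(1)$. Off this set, all neurons with $|v_i|>m^3$ are inactive on $\Omega^c$, so deleting them leaves $f$ unchanged there. Lemma 7 now gives $|f|>\delta_2\sqrt m$ on $\Omega^c$ outside a set of measure $\eta$, for small $\delta_2$. Since $\sigma_v\le(T_1+1)\sqrt m$ on $\Omega^c$, the claim follows. ∎

## VI. The Converse for Arbitrary Labels

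The coefficients of a readout can span arbitrarily many scales. We first isolate the large ones, in the spirit of the critical index of [24]. Below, $\operatorname{sd}(p)$ is the standard deviation of $p$ under $\mu$.

**Lemma 9.** *For every $\eta>0$ there are $\delta,C>0$, independent of $\nu$, such that the following holds with probability at least $1-\eta$. Every readout has a decomposition*
$$f=p+R+\sum_{i\in\mathcal B}v_i\varphi_i,\qquad p\in\mathcal P_k,$$
*and a number $\lambda\ge0$ for which*
$$\sum_{i\in\mathcal B}\pi_i\le C,\qquad\int\big(R^2+(\partial_uR)^2\big)\,d\nu\le C\lambda^2,\qquad\mu(|f|<\delta\Sigma)\le\eta.$$
*Here $\mathcal B=\{i:s_i|v_i|>\lambda\}$ and $\Sigma=\operatorname{sd}(p)+\lambda+M$, where $M(x)$ is the largest $s_i|v_i|$ among the neurons of $\mathcal B$ active at $x$, or zero if there is none.*

*Proof:* Fix a large $A$. If $\sum_{v_i\ne0}\pi_i\le A$, take $\lambda=0$. Otherwise choose $\lambda>0$ with
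$$\sum_i\pi_i\min\big(1,s_i^2v_i^2/\lambda^2\big)=A.$$
The first bound is immediate. The second is Proposition 5, applied to the coefficients outside $\mathcal B$.

We claim that, outside a set of measure $O(\eta)$,
$$\sigma_v\ge c_1(\lambda+M),\qquad|f-p-c_*|\le C_1(\lambda+M),\tag{11}$$
where $c_1,C_1>0$ are constants and the number $c_*$ depends on $v$.

For large $A$, (5) gives $\sigma_v\ge\lambda$ outside measure $\eta$. By (4) and Lemma 4(a), the set where $0<z_i\le\tau s_i$ for some $i\in\mathcal B$ has measure at most $CA\tau$. Off this set, $\sigma_v\ge\tau M$. Taking $\tau$ small proves the first part of (11).

For the second part, put $c_i'=\sqrt q\,b_i$ if $b_i>B$, and $c_i'=0$ otherwise. Take $B$ large, and then $T$ large. Gaussian tail estimates show that the inequality
$$|\rho(Z_i)-c_i'|\le Ts_i\mathbf 1\{Z_i>0\}$$
fails with probability at most $\eta\pi_i/A$. By Lemma 4(a), it holds with $z_i$ in place of $Z_i$, for all $i\in\mathcal B$, outside measure $2\eta$. By Markov's inequality, at most $2A/\eta$ neurons of $\mathcal B$ are active, outside measure $\eta$. Together with Chebyshev's inequality for $R$, this proves (11) with $c_*=\sum_{\mathcal B}v_ic_i'$.

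Now take $\delta_1$ small. Where $\lambda+M\le\delta_1\operatorname{sd}(p)$, we apply (F2) to $p+c_*$, whose norm is at least $\operatorname{sd}(p)$. With (11), this gives $|f|\ge(\sqrt{\delta_1}-C_1\delta_1)\operatorname{sd}(p)$ outside measure $O(\eta)$. Elsewhere, (11) gives $\Sigma\le(1+1/\delta_1)\sigma_v/c_1$, and Proposition 8 applies. ∎

Arbitrary labels need not depend on a few linear coordinates, so we use polynomial coordinates. The next lemma is a limiting form, on the sphere, of the polynomial decompositions of Kane [25] and of De and Servedio [26].

Fix a sequence $d\to\infty$ and a nonprincipal ultrafilter on it. All limits below are taken along this ultrafilter. The $L^2$-bounded sequences in $H_j$, modulo those whose norm tends to zero, form a Hilbert space $\mathbf H_j$. By (F1), products of such sequences are bounded in $L^2$.

An *atom of degree $j\ge1$* is an element of $\mathbf H_j$ orthogonal to every product $bc$ with $b\in\mathbf H_i$, $c\in\mathbf H_{j-i}$ and $0<i<j$. The *weight* of a monomial in atoms is the sum of their degrees, and the weight of a polynomial is the largest weight of its monomials. Put
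$$\mathcal L=-\Delta/d,\qquad\Lambda(a,b)=\langle\nabla a,\nabla b\rangle/d,$$
with the spherical Laplacian and gradient. The eigenvalue of $\mathcal L$ on $H_j$ tends to $j$.

**Lemma 10.** *(a) Every bounded sequence in $\mathcal P_D$ can be approximated arbitrarily well in $L^2$ by a polynomial of weight at most $D$ in finitely many orthonormal atoms. These may be chosen to include any given finite orthonormal family of atoms.*

*(b) For atoms $a$ and $b$, we have $\Lambda(a,b)\to\deg(a)\langle a,b\rangle$ in $L^2$.*

*Proof:* (a) An element of $\mathbf H_j$ is an atom plus a limit of sums of degree-$j$ components of products $bc$. Each such component differs from $bc$ by a sequence of lower degree. The claim follows by induction on the degree, (F1), and the Gram–Schmidt process within each degree.

(b) Write $a\in H_i$ as $d^{i/2}\langle\mathbf A,x^{\otimes i}\rangle$, where $\mathbf A$ is symmetric and traceless, so that $\|\mathbf A\|_F\asymp\|a\|_2$. Represent $b\in H_j$ and $c\in H_n$ by $\mathbf B$ and $\mathbf C$ in the same way. By homogeneity and Wick's formula, $\int abc\,d\mu$ is a contraction of the three tensors, times a factor tending to a positive constant. In this contraction, $\mathbf A$ shares $(i+j-n)/2$ indices with $\mathbf B$ and $(i+n-j)/2$ with $\mathbf C$. The integral vanishes if no such contraction exists.

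Let $a$ be an atom. Taking $j+n=i$ shows that every flattening of $\mathbf A$ into a matrix, with at least one index on each side, has operator norm tending to zero. Here it suffices to test against symmetric traceless $\mathbf B$ and $\mathbf C$, since $\mathbf A$ is symmetric and traceless.

By symmetry we may assume $j\le i$. If $0<n<i+j$, then $\mathbf A$ shares indices with both other tensors. Contracting $\mathbf B$ with $\mathbf C$ gives a matrix of nuclear norm at most $\|\mathbf B\|_F\|\mathbf C\|_F$, so $\int abc\,d\mu\to0$. Thus only the components of $ab$ of degrees $0$ and $i+j$ survive. The claim follows from $2\Lambda(a,b)=a\mathcal Lb+b\mathcal La-\mathcal L(ab)$. ∎

*Proof of Theorem 1:* Let $y(x)$ be the density of $X$ times $\mathbb E[Y\mid X=x]/C_0$. Then $|y|\le1$ and
$$\operatorname{err}(f)=\frac12-\frac{C_0}2\int y\operatorname{sgn}f\,d\mu.$$
Put $\operatorname{opt}=\sup_{p\in\mathcal P_k}\int y\operatorname{sgn}p\,d\mu$. Suppose the theorem fails. By Section III-A, there are then $\eta_0>0$ and a sequence of dimensions, widths and functions $y$ for which, with probability at least $\eta_0$, some readout satisfies
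$$\int y\operatorname{sgn}f\,d\mu\ge\operatorname{opt}+\eta_0.\tag{12}$$
Take $\eta$ much smaller than $\eta_0$. Choose $\delta\le1$ as in Lemma 9, small enough that the bound in (F2) is also at most $\eta$. Let $\chi(s)$ be $s/\delta$ clipped to $[-1,1]$. The constants in $O(\eta)$ below are absolute.

*Step 1: directions determined by the labels.* Let $y_s=e^{-s\mathcal L}y$. The reverse Poincaré inequality for the heat semigroup [27, Section 4.7] gives $\|\nabla y_s\|^2\le d/(2s)$ pointwise. Hence the field $u_0=d^{-1}\int_0^\tau\nabla y_s\,ds$ satisfies $\|u_0\|\le\sqrt{2\tau/d}$. For every Lipschitz function $F$,
$$\int(y-y_\tau)F\,d\mu=\int\partial_{u_0}F\,d\mu.\tag{13}$$
Since $\|\nabla p\|_2^2\le k(k+d)\|p\|_2^2$ on $\mathcal P_k$, we can fix $\tau>0$ so that
$$\int|\partial_{u_0}p|\,d\mu\le\eta\delta\|p\|_2\qquad(p\in\mathcal P_k).\tag{14}$$

The function $y_\tau$ is within $\eta$ in $L^2$ of a polynomial of bounded degree. By Lemma 10, there are orthonormal atoms $a=(a_1,\dots,a_r)$ and a fixed polynomial $\Phi_0$ with $\lim\|y_\tau-\Phi_0(a)\|_2\le2\eta$. Apply (13) to $F=\chi(p/\|p\|_2)$, and use (14) and (F2). This gives
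$$\lim\sup_{p\in\mathcal P_k}\int\Phi_0(a)\operatorname{sgn}p\,d\mu\le\lim\operatorname{opt}+O(\eta),\tag{15}$$
where the supremum over $p$ is taken before the limit.

Put $u_j=\nabla a_j/d$ for $1\le j\le r$. By (F1), $\|u_j\|=O_*(d^{-1/2})$. Let $\nu$ be the law of $(x,(\log d)u_j(x))$, with $j$ uniform on $\{0,\dots,r\}$. On the negligible set where the vector is longer than $\beta$, replace it by zero. This measure does not depend on the weights.

*Step 2: the readout along these directions.* For each large $d$, choose a network satisfying Lemmas 4 and 9, together with a readout satisfying (12). This is possible because $\eta\ll\eta_0$. In the notation of Lemma 9, write
$$f/\Sigma=\vartheta\hat p+U,\qquad\hat p=\frac{p-\int p\,d\mu}{\operatorname{sd}(p)},\qquad\vartheta=\frac{\operatorname{sd}(p)}{\Sigma}\in[0,1].$$
If $\operatorname{sd}(p)=0$, set $\hat p=0$. Where $\Sigma=0$ we have $f=c$, and there we set $\vartheta=0$ and $U=\operatorname{sgn}c$.

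The scale $\Sigma$ jumps only where some $z_i$ with $i\in\mathcal B$ vanishes. We remove these jumps with the Lipschitz cutoff
$$\zeta=\prod_{i\in\mathcal B}\min\big(1,\rho(|z_i|\log d-1)\big).$$
By (4) and Lemma 4(a), $\mu(|z_i|\le2/\log d)=o(\pi_i)$, so $\mu(\zeta<1)\to0$. On a neighborhood of the support of $\zeta$, both $\Sigma$ and $\vartheta$ are locally constant, and
$$|\partial_uU|\le\frac{|\partial_uR|}{\lambda}+\sum_{i\in\mathcal B}\frac{|\partial_uz_i|}{s_i}\mathbf 1\{z_i>0\}.$$
The first term is absent if $\lambda=0$. We also have
$$|\partial_u\zeta|\le\log d\sum_{i\in\mathcal B}|\partial_uz_i|\,\mathbf 1\{|z_i|\le2/\log d\}.$$
Lemmas 4 and 9, and the factor $\log d$ in the definition of $\nu$, now give
$$\int\big(|\partial_{u_j}\zeta|+\zeta|\partial_{u_j}U|\big)\,d\mu\to0,\qquad0\le j\le r.\tag{16}$$
The sets removed in Step 1 and in Lemma 4(b) do not affect (16), because $z_i$ and $R/\lambda$ have Lipschitz constants $d^{O(1)}$. For $R/\lambda$, this holds since $|v_i|\le\lambda/s_i$ outside $\mathcal B$, which also gives $\|p-c\|_2\le d^{O(1)}\lambda$.

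By Lemma 9, $\operatorname{sgn}f$ agrees with $\zeta\chi(\vartheta\hat p+U)$ outside measure $\eta+o(1)$. Apply (13) to the latter function. By (14) and (16), we may replace $y$ by $y_\tau$, and then by $\Phi_0(a)$, at a cost of $O(\eta)$.

Next use Lemma 10 to approximate $\hat p$ within $\eta\delta$ by a polynomial $\Phi(a,a')$ of weight at most $k$, where the atoms $(a,a')$ are orthonormal. We obtain
$$\lim\int y\operatorname{sgn}f\,d\mu\le\lim\int\Phi_0(a)\,\chi\big(\vartheta\Phi(a,a')+U\big)\,d\mu+O(\eta).\tag{17}$$

*Step 3: independence in the limit.* Allow $U$ to take values in $[-\infty,\infty]$. Then $(a,a',\vartheta,U)$ has a limit law. We identify it by integration by parts, as in the Malliavin–Stein method [28].

Let $F$ be a bounded smooth function of $(a,a',\vartheta,\arctan U)$ with bounded derivatives. We have
$$\int(\mathcal La_j)\,\zeta F\,d\mu=\int\Lambda(a_j,\zeta F)\,d\mu=\int\partial_{u_j}(\zeta F)\,d\mu.$$
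By Lemma 10(b) and (16), this becomes $\mathbb E[a_jF]=\mathbb E[\partial F/\partial a_j]$ in the limit. Take $F=e^{\mathrm i\langle\theta,a\rangle}F_1(a',\vartheta,\arctan U)$ and solve the resulting differential equations in $\theta$. They give
$$\mathbb E\big[e^{\mathrm i\langle\theta,a\rangle}F_1\big]=e^{-\|\theta\|^2/2}\,\mathbb EF_1.$$
So, in the limit, $a$ is a standard Gaussian vector independent of $(a',\vartheta,U)$.

Condition on $(a',\vartheta,U)$. The argument of $\chi$ in (17) is then a polynomial in $a$ of weight at most $k$, or is $\pm\infty$. Also, $\chi(s)$ is the average of $\operatorname{sgn}(s-s')$ over $s'\in[-\delta,\delta]$. Since $\Phi_0(a)$ is bounded in $L^2$, the limit on the right of (17) is at most
$$\sup_{\Phi_1}\mathbb E\big[\Phi_0(a)\operatorname{sgn}\Phi_1(a)\big],$$
where $\Phi_1$ ranges over the polynomials of weight at most $k$.

For each fixed $\Phi_1$, this expectation is the limit of the corresponding integral on the sphere, because a nonconstant polynomial has a Gaussian-null zero set. On the sphere, $\Phi_1(a)$ belongs to $\mathcal P_k$. By (15) and (17),
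$$\lim\int y\operatorname{sgn}f\,d\mu\le\lim\operatorname{opt}+O(\eta).$$
For small $\eta$, this contradicts (12). ∎

## VII. Discussions and Conclusions

Theorem 1 answers the question in the title of [1] for high-dimensional inputs of bounded density. A deep random network with the best possible readout is as good as a polynomial classifier of degree $\lfloor\log m/\log d\rfloor$, and no better. Corollary 2 shows that angular separation is insufficient even when the width is an arbitrarily high power of the Gaussian mean width and of the inverse angle. This confirms, at the level of the classification error, the conclusion drawn in [2] from distances: random hidden weights cannot replace trained ones.

Random layers do nevertheless make classification easier. The nonlinear term of (1), which contracts large angles, also supplies the Taylor coefficients used in Section III-A. Two layers are needed to supply all of them. With one layer, $f(x)-f(-x)$ is linear for every readout, so the cubic rule $\operatorname{sgn}(x_1(dx_1^2-1))$ cannot be approximated. Thus the assumption $L\ge2$ cannot be dropped from Theorem 1.

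Our proof gives no rate of convergence, and it keeps the depth fixed and the widths equal. It also leaves open the transition windows $m=d^{k+o(1)}$, where the depth may affect the error.
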